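# A Short Proof of Gap-dependent Bounds for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the gap-dependent upper bounds of Wang, Cui and Du (2022) for tabular offline reinforcement learning. They showed that under optimal policy coverage, subsampled VI-LCB finds an $\epsilon$-optimal policy from $\widetilde O(H^4SC^*/(\epsilon\Delta))$ trajectories, where $\Delta$ is the smallest positive suboptimality gap. They also saved a factor of $H$ at the price of a stronger coverage assumption and an additive term, whose removal they left open. We prove the bound $\widetilde O(H^3SC^*/(\epsilon\Delta))$ for the same algorithm, without the stronger assumption or the additive term. The proof applies a concave quadratic to the value estimate, which cancels the variance in the bonus within each Bellman backup. The same argument yields their bound for finding an exactly optimal policy.

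## 1 Introduction

In offline reinforcement learning (RL), an agent must choose a policy from logged trajectories and cannot collect new ones. When the data cover an optimal policy, pessimistic value iteration (VI-LCB) needs $\widetilde O(H^3SC^*/\epsilon^2)$ trajectories, and this is minimax optimal (Rashidinejad et al., 2021; Xie et al., 2021; Li et al., 2024). Here $H$ is the horizon, $S$ is the number of states, $C^*$ is a coverage coefficient and $\epsilon$ is the accuracy.

Easier instances admit faster rates. Wang, Cui and Du (2022) proved that a gap in the optimal $Q$-function improves $1/\epsilon^2$ to $1/\epsilon$. Their method, deficit thresholding, builds two auxiliary MDPs and decomposes trajectories at the first mistake. Their sharper bounds also use a comparison of empirical and true variances, a total variance lemma and a self-bounding inequality. This paper replaces these steps with backward inductions of a few lines each.

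### 1.1 Main Contributions

Table 1 compares the bounds.

1. **A shorter proof.** Apart from standard concentration, which we prove in Appendix A, the analysis consists of Lemmas 6.2 and 6.3. They give all three sample complexity upper bounds of Wang et al. (2022). The general deficit thresholding theorem also follows (Corollary 6.1), although we do not need it.

2. **A stronger bound.** The proof never sums variances along a trajectory, so it needs no lower bound on the visit counts to control that sum. This gives $\widetilde O(H^3SC^*/(\epsilon\Delta))$ under optimal policy coverage alone, as Wang et al. conjectured after their Theorem 5.2.

| Condition | Wang et al. (2022) | This paper |
|---|---|---|
| $P,\ \Delta$ | $\dfrac{H^3}{P\Delta^2}$ | $\dfrac{H^3}{P\Delta^2}$ |
| $C^*,\ \Delta$ | $\dfrac{H^4SC^*}{\epsilon\Delta}$ | $\dfrac{H^3SC^*}{\epsilon\Delta}$ |
| $C^*,\ P,\ \Delta$ | $\dfrac{H^3SC^*}{\epsilon\Delta}+\dfrac HP$ | $\dfrac{H^3SC^*}{\epsilon\Delta}$ |

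*Table 1: Number of trajectories sufficient for subsampled VI-LCB, up to constants and one logarithmic factor. The first row is for an exactly optimal policy. The coefficients $P$ and $C^*$ are defined in Section 3.2.*

## 2 Related Work

**Gap-dependent Bounds in Offline RL.** The closest work is Wang et al. (2022), whose setting and choice of comparison policy we use. Hu et al. (2021) obtained fast rates under uniform coverage. Huang et al. (2022) analyzed pessimistic value iteration by clipping, and Nguyen-Tang et al. (2023) treated linear MDPs with a different algorithm. The algorithm studied here is due to Li et al. (2024), as is the idea of the decoupling argument in Appendix A.

**Gap-dependent Bounds in Online RL.** Simchowitz and Jamieson (2019) introduced clipping, which discards errors that total less than a fraction of the gap. Lemma 6.3 is a form of this principle. Chen et al. (2025) sharpened the horizon dependence of online bounds using a conditional total variance.

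**Variance Arguments.** Telescoping squared value functions is a standard way to bound a sum of variances; see Azar et al. (2017) for the role of such sums. The nearest precedent for Lemma 6.2 is the quasi-optimism analysis of Lee and Oh (2025). For an online algorithm with a $1/n$ bonus, they separate variance from sample size with a free parameter and carry a quadratic in $V^*$ through a backward induction. We adapt that idea by applying the quadratic to the algorithm's own estimate, so that it cancels the empirical variance in a Bernstein bonus.

## 3 Preliminaries

**Notations.** For vectors $q$ and $V$, let $\mathrm{Var}_q(V)=q^\top V^2-(q^\top V)^2$. Functions of vectors and inequalities between vectors are read entrywise.

### 3.1 Markov Decision Processes

The MDP has $S$ states, $A$ actions, horizon $H$, initial distribution $p_0$, transition distributions $p_{h,s,a}$ and known rewards $r_h(s,a)\in[0,1]$.

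**Policies and Value Functions.** Policies are Markov. A policy $\pi$ has value functions $V_h^\pi$, with $V_{H+1}^\pi=0$ and $V_0^\pi=p_0^\top V_1^\pi$. Its visitation probabilities are $d_h^\pi(s)$ and $d_h^\pi(s,a)$. The optimal value functions are $V^*$ and $Q^*$. A policy is $\epsilon$-optimal if $V_0^*-V_0^\pi\le\epsilon$, and optimal if this holds with $\epsilon=0$.

**Sub-optimality Gap.** Let $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and let $\Delta=\mathrm{gap}_{\min}\in(0,H]$ be the smallest positive gap. If no gap is positive, every policy is optimal and there is nothing to prove.

### 3.2 Offline Reinforcement Learning

The data are $N$ independent trajectories of an unknown behavior policy $\mu$, with $N$ even. We use the two assumptions of Wang et al. (2022). In both, $\pi^*$ ranges over all optimal policies.

**Assumption 3.1 (Uniform optimal policy coverage).** There is $P>0$ such that $d_h^\mu(s,a)\ge P$ whenever $d_h^{\pi^*}(s,a)>0$.

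**Assumption 3.2 (Optimal policy coverage).** There is $C^*<\infty$ such that $d_h^{\pi^*}(s,a)\le C^*d_h^\mu(s,a)$ for all $(h,s,a)$.

### 3.3 Subsampled VI-LCB

Fix a failure probability $\delta\in(0,1/2]$, a constant $C_b\ge5$ and a logarithmic factor $\iota\ge\log(8HSA/\delta)$. The algorithm does not know $\Delta$, $P$ or $C^*$.

1. **Split** the trajectories into a main half and an auxiliary half. Let $N_h^{\rm main}(s)$ and $N_h^{\rm aux}(s)$ count their visits to $(h,s)$.

2. **Subsample.** For each $(h,s)$, set
$$T_h(s)=\Big\lfloor\max\Big\{0,\ N_h^{\rm aux}(s)-10\sqrt{N_h^{\rm aux}(s)\log(HS/\delta)}\Big\}\Big\rfloor .$$
Keep $\min\{T_h(s),N_h^{\rm main}(s)\}$ of the main transitions from $(h,s)$, chosen uniformly at random. Let $N_h(s,a)$ and $\hat p_{h,s,a}$ be the counts and empirical transition distributions of the kept data, with $\hat p_{h,s,a}=0$ if $N_h(s,a)=0$. Put $N_h'(s,a)=\max\{N_h(s,a),\iota\}$.

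3. **Iterate.** Set $\underline V_{H+1}=0$. For $h=H,\dots,1$, compute
$$
\begin{aligned}
b_h(s,a)&=C_b\sqrt{\frac{\mathrm{Var}_{\hat p_{h,s,a}}(\underline V_{h+1})\,\iota}{N_h'(s,a)}}+C_b\frac{H\iota}{N_h'(s,a)},\\
\underline Q_h(s,a)&=\max\{0,\ r_h(s,a)+\hat p_{h,s,a}^\top\underline V_{h+1}-b_h(s,a)\},\\
\underline V_h(s)&=\max_a\underline Q_h(s,a).
\end{aligned}
$$

The output is a deterministic policy $\underline\pi$ that is greedy for $\underline Q$. By construction, $0\le\underline V_h\le H-h+1$. Throughout, $C_0=19200\,C_b^2$; we have not optimized this constant.

## 4 Exact Optimality with Assumption 3.1

Under uniform coverage of the optimal policies, finitely many trajectories suffice for zero suboptimality.

**Theorem 4.1.** *Suppose Assumption 3.1 holds and*
$$N>\frac{C_0H^3\iota}{P\Delta^2}.$$
*Then $\underline\pi$ is optimal with probability at least $1-\delta$.*

This is Theorem 4.1 of Wang et al. (2022). We prove it in Section 6.4, from the same inequality as the next theorem.

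## 5 Gap-dependent Upper Bound with Assumption 3.2

Our main theorem does not involve $P$ and holds for every sample size.

**Theorem 5.1.** *Suppose Assumption 3.2 holds. With probability at least $1-\delta$,*
$$V_0^*-V_0^{\underline\pi}\le\frac{C_0H^3SC^*\iota}{N\Delta}.$$
*In particular, $N\ge C_0H^3SC^*\iota/(\epsilon\Delta)$ trajectories suffice for $\underline\pi$ to be $\epsilon$-optimal with this probability.*

This implies Theorems 5.1 and 5.2 of Wang et al. (2022). It improves the former by a factor of $H$, and it removes Assumption 3.1 and the term $H/P$ from the latter.

## 6 Main Proof

We first bound the loss of $\underline\pi$ at every state by $\Delta/2$ plus a term of order $1/N$. We then show that the $\Delta/2$ can be dropped.

### 6.1 A Concave Transform

Define
$$\lambda=\frac{\Delta}{4H^2},\qquad \kappa=1-\frac{\Delta}{2H},\qquad \phi(v)=v-\lambda v^2 .$$
We use two properties of $\phi$, both immediate from the definitions:
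$$0<\kappa\le\phi'\le1\quad\text{on }[0,H],\tag{1}$$
$$\phi(q^\top V)=q^\top\phi(V)+\lambda\,\mathrm{Var}_q(V).\tag{2}$$

The only probabilistic input is that the bonus is a valid confidence width and the counts are not too small.

**Lemma 6.1 (Concentration).** *With probability at least $1-\delta$, the following hold for all $(h,s,a)$:*

- (a) $(\hat p_{h,s,a}-p_{h,s,a})^\top\underline V_{h+1}\le b_h(s,a)$;
- (b) $(p_{h,s,a}-\hat p_{h,s,a})^\top\phi(\underline V_{h+1})\le b_h(s,a)$;
- (c) $N_h'(s,a)\ge Nd_h^\mu(s,a)/1600$.

The proof is in Appendix A. The rest of this section is deterministic, so the policies and costs below may depend on the data.

### 6.2 Cancelling the Variance

Define the cost
$$c_h(s,a)=\frac{6C_b^2H^2\iota}{\Delta\,N_h'(s,a)},\tag{3}$$
and let $W_h^\pi(s)=\mathbb E_\pi\big[\sum_{t=h}^Hc_t(s_t,a_t)\mid s_h=s\big]$ be its value function.

**Lemma 6.2.** *On the event of Lemma 6.1, for every deterministic policy $\pi$ and every $h$,*
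$$V_h^{\underline\pi}\ \ge\ \underline V_h\ \ge\ \phi(\underline V_h)\ \ge\ \kappa V_h^\pi-W_h^\pi .$$

*Proof.* We omit the index $(h,s,a)$ from $r,p,\hat p,b,c$. For $a=\underline\pi_h(s)$, part (a) gives $\underline V_h(s)\le r+p^\top\underline V_{h+1}$. The first inequality follows by backward induction. The second holds because $\phi(v)\le v$.

For the third, take $a=\pi_h(s)$, and write $\sigma^2=\mathrm{Var}_{\hat p}(\underline V_{h+1})$ and $x=\iota/N_h'(s,a)$. By the AM–GM inequality and $\Delta\le H$,
$$2b=2C_b\sigma\sqrt x+2C_bHx\le\lambda\sigma^2+\big(C_b^2/\lambda+2C_bH\big)x\le\lambda\sigma^2+c.\tag{4}$$
The algorithm ensures $\underline V_h(s)\ge r+\hat p^\top\underline V_{h+1}-b$. Both $\underline V_h(s)$ and $r+\hat p^\top\underline V_{h+1}$ lie in $[0,H]$, so
$$
\begin{aligned}
\phi(\underline V_h(s))&\ge\phi(r+\hat p^\top\underline V_{h+1})-b&&\text{since }0\le\phi'\le1\\
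&\ge\kappa r+\phi(\hat p^\top\underline V_{h+1})-b&&\text{since }\phi'\ge\kappa\\
&=\kappa r+\hat p^\top\phi(\underline V_{h+1})+\lambda\sigma^2-b&&\text{by (2)}\\
&\ge\kappa r-c+p^\top\phi(\underline V_{h+1})&&\text{by (b) and (4).}
\end{aligned}
$$
The function $\kappa V^\pi-W^\pi$ satisfies this recursion with equality, and both functions vanish at step $H+1$. Backward induction finishes the proof. ∎

### 6.3 Absorbing Half of the Gap

Given a deterministic policy $\pi$, define its *repair* $\pi^*$ by keeping each action of zero gap and replacing every other action with one of zero gap. Then $V_h^{\pi^*}=V_h^*$ for all $h$. The next lemma holds for any nonnegative cost, not only (3).

**Lemma 6.3.** *Let $\pi$ be a deterministic policy with repair $\pi^*$, and let $\ell_h=V_h^*-V_h^\pi$. If $\ell_h\le\Delta/2+W_h^{\pi^*}$ for all $h$, then $\ell_h\le2W_h^{\pi^*}$ for all $h$.*

*Proof.* We use backward induction from $\ell_{H+1}=0$. For $a=\pi_h(s)$, the Bellman equations give
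$$\ell_h(s)=\mathrm{gap}_h(s,a)+p_{h,s,a}^\top\ell_{h+1}.\tag{5}$$
If the gap is positive, then $\ell_h(s)\ge\Delta$. The hypothesis then gives $\ell_h(s)\le\ell_h(s)/2+W_h^{\pi^*}(s)$, as required. If the gap is zero, then $a=\pi_h^*(s)$, and so $\ell_h(s)\le2p_{h,s,a}^\top W_{h+1}^{\pi^*}\le2W_h^{\pi^*}(s)$. ∎

### 6.4 Proofs of the Upper Bounds

Work on the event of Lemma 6.1, and let $\pi^*$ be the repair of $\underline\pi$. Since $(1-\kappa)V_h^*\le\Delta/2$, Lemma 6.2 applied to $\pi^*$ gives $V_h^*-V_h^{\underline\pi}\le\Delta/2+W_h^{\pi^*}$. Lemma 6.3 and part (c) then yield, for every $(h,s)$,
$$V_h^*(s)-V_h^{\underline\pi}(s)\ \le\ \frac{C_0H^2\iota}{N\Delta}\ \mathbb E_{\pi^*}\!\left[\sum_{t=h}^H\frac1{d_t^\mu(s_t,a_t)}\ \middle|\ s_h=s\right],\tag{6}$$
where $1/0=\infty$.

*Proof of Theorem 5.1.* Take $h=1$ in (6) and average over $s\sim p_0$. Since $\pi^*$ is deterministic, at most $HS$ triples $(t,s,a)$ have $d_t^{\pi^*}(s,a)>0$. Each contributes $d_t^{\pi^*}(s,a)/d_t^\mu(s,a)\le C^*$ to the expectation. ∎

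*Proof of Theorem 4.1.* If $d_h^{\pi^*}(s)>0$, the expectation in (6) is at most $H/P$, so $V_h^*(s)-V_h^{\underline\pi}(s)<\Delta$. By (5), the action $\underline\pi_h(s)$ has zero gap. Thus $\underline\pi$ agrees with $\pi^*$ at every state that $\pi^*$ reaches, and $V_0^{\underline\pi}=V_0^*$. ∎

### 6.5 Relation to Deficit Thresholding

Lemma 6.3 also contains the general thresholding theorem of Wang et al. (2022, Theorem A.1). Write $V^\pi[r']$ for the value function of $\pi$ when the rewards are replaced by $r'$. In their application, $\underline r$ below is the pessimistic reward and $r-\ddot r$ is the thresholded deficit.

**Corollary 6.1 (Deficit thresholding).** *Let $\underline r\le r$ and $\ddot r\le r$, and let $\pi$ be a deterministic policy that is greedy for the optimal $Q$-function under $\underline r$. Suppose $V_h^{\pi^*}[\ddot r]\le V_h^{\pi^*}[\underline r]+\Delta/2$ for all $h$ and all optimal $\pi^*$. Then some optimal $\pi^*$ satisfies*
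$$V_0^*-V_0^\pi\le2\big(V_0^*-V_0^{\pi^*}[\ddot r]\big).$$

*Proof.* Let $\pi^*$ be the repair of $\pi$. Then $V_h^\pi\ge V_h^\pi[\underline r]\ge V_h^{\pi^*}[\underline r]\ge V_h^{\pi^*}[\ddot r]-\Delta/2$. Apply Lemma 6.3 with the cost $r-\ddot r$, and average over $p_0$. ∎

To obtain the factor $H^3$ from this statement, Wang et al. choose thresholds that grow with the empirical variance. They must then show that the expected sum of these variances is $O(H^2)$, and they use $N\gtrsim H\iota/P$ to do so. In Lemma 6.2, the term $\lambda\sigma^2$ gained in (2) pays for the same term lost in (4), so no such sum appears.

## 7 Conclusion

The gap-dependent upper bounds for subsampled VI-LCB all follow from the pointwise inequality (6), which needs only standard concentration and backward induction. We have not revisited the lower bounds of Wang et al. (2022). Theorem 5.1 is within a factor of $H$ of their lower bound $\Omega(H^2SC^*/(\epsilon\Delta))$, up to logarithms, and we do not determine which power of $H$ is optimal.

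## A Concentration for Subsampled VI-LCB

Wang et al. (2022) quote the corresponding facts from Li et al. (2024). We include a proof to keep the paper self-contained.

### A.1 Tools for the Proof of Lemma 6.1

**Hoeffding's inequality.** A sum of $m$ independent uniform signs exceeds $\sqrt{2mt}$ with probability at most $e^{-t}$.

**Chernoff's inequality.** A binomial variable $Z$ satisfies $\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$.

**Empirical Bernstein inequality** (Maurer and Pontil, 2009, Theorem 4). Let $Z_1,\dots,Z_n\in[0,1]$ be i.i.d., with $n\ge2$, sample mean $\bar Z$ and unbiased sample variance $v$. With probability at least $1-2e^{-\iota}$,
$$\mathbb EZ_1-\bar Z\le\sqrt{\frac{2v\iota}{n}}+\frac{7\iota}{3(n-1)}.$$

Let $\hat p$ be the empirical distribution of $n\ge2$ independent draws from $p$, and let $f$ be a fixed function with values in $[0,H]$. Apply the last inequality to $f/H$ or $1-f/H$, and use $n/(n-1)\le2$. For either fixed sign, with probability at least $1-2e^{-\iota}$,
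$$\pm(\hat p-p)^\top f\le2\sqrt{\frac{\mathrm{Var}_{\hat p}(f)\,\iota}{n}}+\frac{5H\iota}{n}.\tag{7}$$

### A.2 Proof of Lemma 6.1

Put $L=\log(HS/\delta)\le\iota$. For the analysis, pad the kept data at each $(h,s)$ to exactly $T_h(s)$ transitions, using fresh draws $a\sim\mu_h(\cdot\mid s)$ and $s'\sim p_{h,s,a}$. We show that padding is unlikely to change the data, and then prove (a)–(c) for the algorithm run on the padded data.

**Padding is rarely needed.** Let $X=N_h^{\rm aux}(s)$ and $Y=N_h^{\rm main}(s)$. Pair the trajectories of the two halves, and let $m$ count the pairs in which exactly one trajectory visits $(h,s)$. Given $m$, the difference $X-Y$ is a sum of $m$ independent uniform signs. If $T_h(s)>Y$, then $m\le X+Y\le2X$ and
$$X-Y>10\sqrt{XL}\ge\sqrt{50mL}.$$
By Hoeffding's inequality and a union bound, the probability that any padding occurs is at most $HSe^{-25L}\le\delta/4$.

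**The padded steps are independent.** Condition on the auxiliary half, which fixes every $T_h(s)$. Condition further on the main trajectories up to their step-$h$ states and on the padded data of earlier steps. Subsampling at step $h$ does not look at actions or next states. By the Markov property, the padded data at step $h$ therefore consist, for each $s$, of $T_h(s)$ independent draws $a\sim\mu_h(\cdot\mid s)$, $s'\sim p_{h,s,a}$. This law does not depend on the further conditioning. Hence, given the auxiliary half, the padded data of different steps are independent.

**Proof of (a) and (b).** Condition on the auxiliary half, the padded data after step $h$, and the actions in the padded data at step $h$. This fixes $\underline V_{h+1}$ and $n=N_h(s,a)$, while the $n$ next states remain i.i.d. with law $p_{h,s,a}$.

If $n\le\iota$, then $b_h(s,a)\ge H$ and both claims are trivial. Otherwise $n\ge2$, and we apply (7) to $\underline V_{h+1}$ and to $\phi(\underline V_{h+1})$. By (1), $\phi$ is a $1$-Lipschitz map of $[0,H]$ into itself, so it does not increase variance. Both right-hand sides are thus at most $b_h(s,a)$. The failure probability is at most $4e^{-\iota}$ for each $(h,s,a)$.

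**Proof of (c).** Let $u=Nd_h^\mu(s,a)$. Since $N_h'(s,a)\ge\iota$, we may assume $u>1600\iota$. The count $X=N_h^{\rm aux}(s)$ is binomial with mean $Nd_h^\mu(s)/2\ge u/2$. By Chernoff's inequality, $X\ge Nd_h^\mu(s)/4\ge400\iota$ except with probability $e^{-\iota}$. In that case $10\sqrt{XL}\le X/2$, so
$$T_h(s)\ge\lfloor X/2\rfloor\ge X/4\ge Nd_h^\mu(s)/16 .$$
Given such an auxiliary half, $N_h(s,a)$ is binomial with mean $T_h(s)\mu_h(a\mid s)\ge u/16$. A second use of Chernoff's inequality gives $N_h(s,a)\ge u/32$ except with probability $e^{-\iota}$.

The total failure probability is at most $\delta/4+6HSAe^{-\iota}\le\delta$. ∎
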